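\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pN}{\mathsf{p}}

\title{Parallel Sampling of Diffusion Models:\\ Inference at Optimal Time Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
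Diffusion models generate data through a long chain of score evaluations, and parallel sampling shortens this chain. For a Lipschitz learned score on $\R^d$ with mean-square error $\delta^2$, Chen, Ren, Ying and Rotskoff obtained $\widetilde\gO(\log^2(d/\delta))$ parallel rounds, and Zhou and Sugiyama obtained $\widetilde\gO(\log(d/\delta))$. Both use memory polynomial in $1/\delta$. We propose a sampler with the same KL guarantee that takes \emph{$\gO(L\log d)$ rounds in expectation at every accuracy}, where $L$ is the Lipschitz constant, and whose memory is poly-logarithmic in $1/\delta$. We also prove a matching $\Omega(L\log d)$ lower bound for poly-logarithmic $L$. It holds for isotropic data, polynomially small score error, and $\exp(d^{c})$ evaluations per round. When the learned score minus the Gaussian score has a Lipschitz constant that is integrable in time, the same sampler takes $\gO(\log d/\log\log d)$ rounds, and this rate is also optimal.
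\end{abstract}

\section{Introduction}

Diffusion models~\cite{ho,song} are widely used to generate images, audio and scientific data. They learn the score functions of noisy versions of the data distribution and use them to turn Gaussian noise into a sample. Each denoising step calls a large neural network (NN) on the output of the previous step, so latency is governed by the number of calls that must be made in sequence.

Without regularity assumptions this number is polynomial in the dimension $d$. The standard sampler takes $\widetilde\gO(d/\delta^2)$ steps to reach KL error $\delta^2$~\cite{benton}. The dependence on $1/\delta$ has since been made poly-logarithmic~\cite{ccdr}, and the dependence on $d$ has been lowered to $\sqrt d$ for more accurate scores~\cite{settling}, matching the lower bound of~\cite{xun}. Even with polynomially many evaluations per round, $\widetilde\Omega(d^{1/3})$ rounds can be necessary~\cite{kou}.

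A Lipschitz learned score allows much faster inference. Following the empirical work~\cite{shih}, Chen, Ren, Ying and Rotskoff~\cite{cryr} showed that blockwise Picard iteration needs $\widetilde\gO(\log^2(d/\delta))$ rounds. Gupta, Cai and Chen~\cite{gupta} reached the same order with randomized midpoints. Zhou and Sugiyama~\cite{zs} overlapped the blocks and obtained $\widetilde\gO(\log(d/\delta))$, the best bound we are aware of. In all three works, higher accuracy costs more rounds and polynomially more memory. Whether a logarithm of $d$ is needed has also remained open. The near-isotropic instances of~\cite{kou} come with a Lipschitz bound of order $d$, and the $\Omega(\log d)$ bound of Dogariu~\cite{dogariu} concerns gradients of a log-concave target, with no access to noisy scores.

In this work we \textbf{determine the time complexity of parallel diffusion sampling with a Lipschitz score, up to constant factors}, for Lipschitz constants up to $\mathrm{poly}\log d$. Table~\ref{tab} compares the results.

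\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Work} & \textbf{Measure} & \textbf{Approx.\ Time Complexity} & \textbf{Space Complexity}\\
\midrule
\cite[Theorem 3.3]{cryr} & KL & $\widetilde\gO(\log^2(d/\delta))$ & $\widetilde\gO(d^2\delta^{-2})$\\
\cite[Theorem 3.5]{cryr}, \cite{gupta} & TV & $\widetilde\gO(\log^2(d/\delta))$ & $\widetilde\gO(d^{3/2})\,\mathrm{poly}(1/\delta)$\\
\cite[Theorem 5.4]{zs} & KL & $\widetilde\gO(\log(d/\delta))$ & $\widetilde\gO(d^2\delta^{-2})$\\
\textbf{This work} & KL & $\Theta(L\log d)$ & $\gO(L^2d^2\log^6(dL/\delta))$\\
\textbf{This work}, $L,\Lambda=\gO(1)$ & KL & $\Theta(\log d/\log\log d)$ & $\gO(d^2\log^6(d/\delta))$\\
\bottomrule
\end{tabular}
\caption{Parallel samplers for Lipschitz scores. The first three rows treat $L$ as a constant, and $\Lambda$ is the integrated Lipschitz constant of Assumption~\ref{as:lip}. Our time bounds are in expectation. The upper bounds hold for all $L$ and $\delta$ (Theorem~\ref{thm:up}), and the lower bounds hold in the ranges of Theorem~\ref{thm:low}.}
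\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}[leftmargin=1.5em]
\item We propose the Verified Picard Sampler (VPS). In the setting of the main theorem of~\cite{cryr}, it takes $\gO(L\log d)$ expected rounds regardless of $\delta$, and its memory is poly-logarithmic in $1/\delta$.
\item We prove that every sampler needs $\Omega(L\log d)$ rounds, even on data with identity covariance.
\item We identify a condition on the network under which inference takes a sub-logarithmic number of rounds, and show that the resulting rate $\log d/\log\log d$ is sharp.
\end{itemize}

\section{Preliminaries}

This section fixes the setting and describes the earlier techniques on which we build.

\subsection{Diffusion Models}

Let $p_0$ be the data distribution on $\R^d$ and $\gamma$ the standard Gaussian. The forward process is
\[
\dif x_t=-\tfrac12x_t\,\dif t+\dif w_t,\qquad x_0\sim p_0,
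\]
and $p_t$ is the law of $x_t$. Throughout, $t$ denotes forward time. A sampler has access to a learned score $s_t\approx\nabla\log p_t$ and aims at $p_\eta$, where $\eta\in(0,1)$ is an early stopping time. We write
\[
v_t(x):=s_t(x)+x
\]
for the difference between the learned score and the score of $\gamma$.

\subsection{Parallel Sampling}

Picard iteration fixes the noise and repeatedly updates a whole trajectory, evaluating the drift at all times at once~\cite{shih,acv,cryr}. If the Lipschitz constant of the drift integrates to $\Lambda$, then $K$ iterations reduce the error by a factor $\Lambda^K/K!$. This estimate is classical; see~\cite{zs,adh} for Picard iteration over long horizons in sampling.

A second approach drafts several steps and then corrects the draft by an accept--reject test, so that the output has exactly the law of a sequential sampler. This is speculative sampling~\cite{debortoli,hu}, which can test a whole block of steps jointly~\cite{autospec,soen}. Rejection sampling on path space goes back to~\cite{beskos}. We use Picard iteration to draft the entire trajectory. The draft then only needs constant accuracy, because the test removes its remaining error.

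\subsection{Approximate Time Complexity}

We use the cost model of~\cite{cryr}.
\begin{definition}[Approximate time complexity]
A \emph{round} is a batch of score evaluations whose arguments are all chosen before any of the answers is seen. The \emph{approximate time complexity} of a run is its number of rounds. Its \emph{width} is the size of the largest batch, and its \emph{space complexity} is the number of reals it stores.
\end{definition}

\section{Main Results}

Section~\ref{sec:up} presents the sampler and its guarantee, and Section~\ref{sec:low} presents the lower bounds. Notation is collected in Appendix~\ref{app:not}.

\subsection{SDE Implementation}\label{sec:up}

\subsubsection{Algorithm}

Let $d\ge3$, $L\ge1$ and $0<\delta\le1/2$. VPS is given in Algorithm~\ref{alg}. It simulates a high-accuracy sequential chain exactly, and we describe that chain first.

\paragraph{Step Size Scheme.} Put $T=\log(d/\delta^2)$ and $D=\lceil\log(dL/\delta)\rceil$. Take any grid $T=t_0>\dots>t_M=\eta$ with
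\begin{equation}\label{eq:mesh}
h_n:=t_{n-1}-t_n\le 10^{-8}/(L^2dD^3).
\end{equation}
We have not optimized numerical constants. Define
\[
g_n=e^{h_n}-1,\qquad a_n=(1-g_n)e^{h_n/2},\qquad b_n=10g_nL\sqrt{dD}.
\]

\paragraph{Corrected Integrator.} Starting from $y_0\sim\gamma$, set
\begin{equation}\label{eq:chain}
\bar y_n=e^{h_n/2}y_{n-1},\qquad F_n=\sqrt{g_n}\,v_{t_n}(\bar y_n),\qquad y_n=a_ny_{n-1}+\sqrt{g_n}\,z_n .
\end{equation}
Thus $F_n=F_n(z)$ is a function of $y_0$ and $z_1,\dots,z_{n-1}$. Writing $z_n=F_n+\xi_n$ gives $y_n=\bar y_n+g_ns_{t_n}(\bar y_n)+\sqrt{g_n}\,\xi_n$, which is a first-order step of the backward SDE when $\xi_n\sim\gamma$. We reweight the law of $\xi_n$ using the field
\begin{equation}\label{eq:B}
B_n(\xi)=\operatorname{proj}_{b_n}\Big(\sqrt{g_n}\,\big[s_{t_n}\big(\bar y_n+g_ns_{t_n}(\bar y_n)+\sqrt{g_n}\,\xi\big)-s_{t_n}(\bar y_n)\big]\Big),
\end{equation}
where $\operatorname{proj}_b$ is the projection onto the ball of radius $b$.

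The weight uses auxiliary randomness $\omega=(\theta_j,\zeta_j)_{j\le D}$, with independent $\theta_j\sim\mathrm{Unif}[0,\pi/2]$ and $\zeta_j\sim\gamma$. For a field $B$ and $\xi^0=\xi$, let
\begin{equation}\label{eq:W}
\begin{gathered}
\xi^j=\xi^{j-1}\sin\theta_j+\zeta_j\cos\theta_j,\qquad \dot\xi^j=\xi^{j-1}\cos\theta_j-\zeta_j\sin\theta_j,\\
c_j=\clip_{[-1/4,1/4]}\Big(\frac\pi2\langle B(\xi^j),\dot\xi^j\rangle\Big),\qquad W(\xi,\omega)=1+\sum_{k=1}^Dc_1\cdots c_k .
\end{gathered}
\end{equation}
Let $W_n$ be this weight for $B=B_n$. The sequential chain $Q$ draws its $n$-th \emph{move} $X_n=(z_n,\omega_n)$ from the density
\[
q_n(z,\omega)=\gamma(z-F_n)\,W_n(z-F_n,\omega),
\]
taken with respect to Lebesgue measure times the law of $\omega$. By Lemma~\ref{lem:weight}, $q_n$ integrates to exactly one, and it can be evaluated and sampled in one round once $F_n$ is known.

The rotation in~\eqref{eq:W} is the Maurey--Pisier interpolation~\cite{pisier}. Clipped score evaluations along it were used for high-accuracy sampling in~\cite{ccdr}, and the series is related to the parametrix corrector of~\cite{settling}. What we need in addition is an explicit normalized density, so that all steps can be tested together.

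\paragraph{Picard Iteration.} The sampler runs in stages $i=0,1,\dots$, with
\[
R_i=2^i\log d,\qquad T_i=8R_i,\qquad K_i=\lceil C_12^i\gK\rceil .
\]
Here $C_1$ is a large absolute constant and $\gK$ is defined in~\eqref{eq:K}. Suppose the first $\sigma$ moves have been accepted, and hold them fixed. For $n>\sigma$, draw independent $u_n\sim\gamma$ and $\omega_n$, and iterate
\begin{equation}\label{eq:picard}
z^{(0)}_n=u_n,\qquad z_n^{(k+1)}=u_n+\one\{t_n\le T_i\}\,F_n(z^{(k)}).
\end{equation}
The \emph{draft} is $X_n=(z_n^{(K_i)},\omega_n)$. It ignores $v_t$ for $t>T_i$, so the effective horizon of stage $0$ is $\gO(\log d)$ however large $T$ is.

The shift $\widetilde F_n:=z_n^{(K_i)}-u_n$ depends only on the $u_j$ with $j<n$. Hence $u\mapsto z^{(K_i)}$ is a triangular bijection, $\widetilde F_n$ is a function of the earlier moves, and the draft has conditional densities $\widetilde q_n(z,\omega)=\gamma(z-\widetilde F_n)$.

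\paragraph{Verification.} Let $w_n=\prod_{\sigma<j\le n}q_j(X_j)/\widetilde q_j(X_j)$, with $w_\sigma=1$. Given the earlier moves, we call a candidate $x$ for the $n$-th move \emph{heavy} if $n=M$ or $w_{n-1}q_n(x)/\widetilde q_n(x)>2$, and \emph{light} otherwise. Stopping at heavy moves keeps the likelihood ratio bounded, which permits exact rejection sampling.

\begin{algorithm}[t]
\caption{Verified Picard Sampler (VPS)}\label{alg}
\KwIn{A grid satisfying~\eqref{eq:mesh}, the bounds $L$ and $\Lambda$, the learned score $s_t$.}
\KwOut{A sample $y_M$.}
Draw $y_0\sim\gamma$, and set $\sigma\leftarrow0$, $i\leftarrow0$\;
\While{$\sigma<M$}{
\Repeat{some trial accepts}{
\For{$10D$ independent trials in parallel}{
Compute a draft $(X_n)_{n>\sigma}$ by~\eqref{eq:picard}\;
For all $n>\sigma$ in parallel, draw independent $X_n',X_n''\sim q_n(\cdot\mid X_{<n})$\;
Let $\tau>\sigma$ be the first index at which $X'_\tau$ is heavy\;
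Reject the trial if one of $X_{\sigma+1},\dots,X_{\tau-1}$ is heavy\;
Otherwise accept $(X_{\sigma+1},\dots,X_{\tau-1},X'_\tau)$ with probability $w_{\tau-1}/4$, accept $(X_{\sigma+1},\dots,X_{\tau-1},X''_\tau)$ with probability $\one\{X''_\tau\text{ light}\}\,w_{\tau-1}/4$, and reject with the remaining probability\;
}}
Append the moves of the first accepting trial, and set $\sigma\leftarrow\tau$, $i\leftarrow i+1$\;
}
\end{algorithm}

A batch of trials costs $K_i+2$ rounds: $K_i$ for the draft, one for all $s_{t_n}(\bar y_n)$, and one for all weights and side samples.

\subsubsection{Assumptions}

\begin{assumption}[$L^2$-accurate learned score]\label{as:acc}
With $e_n^2=\E\|s_{t_n}(x_{t_n})-\nabla\log p_{t_n}(x_{t_n})\|^2$, we have $\sum_{n=1}^Mh_ne_n^2\le\delta^2$.
\end{assumption}
\begin{assumption}[Normalized data]\label{as:data}
$\E\|x_0\|^2\le d$.
\end{assumption}
\begin{assumption}[Lipschitz learned score]\label{as:lip}
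Each $v_t$ is $\ell(t)$-Lipschitz, where $\ell(t)\le L$. We let $\Lambda\ge1$ be any upper bound on $\sum_nh_n\ell(t_n)$; the choice $\Lambda=LT$ is always valid.
\end{assumption}

\begin{remark}
These are Assumptions 3.1--3.3 of~\cite{cryr} for centered data, with $L=L_s+1$ when $s_t$ is $L_s$-Lipschitz. As in that work, accuracy is measured at the times the sampler queries. We need neither the identity covariance nor the bound on $\|s_t\|$ assumed there, and we assume no smoothness of the true score.
\end{remark}

\subsubsection{Theoretical Guarantees}

\begin{theorem}[Guarantees for VPS]\label{thm:up}
Under Assumptions~\ref{as:acc}--\ref{as:lip}, set $\Lambda_*=\min\{\Lambda,L\log d\}$ and
\begin{equation}\label{eq:K}
\gK=\Lambda_*+\frac{\log(dL)}{\log\big(e+\log(dL)/\Lambda_*\big)}\ \le\ 3L\log d .
\end{equation}
Then the law $\widehat q$ of the output of Algorithm~\ref{alg} and its number of rounds $\mathcal R$ satisfy
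\[
\KL(p_\eta\,\|\,\widehat q)\lesssim\delta^2,\qquad \E\mathcal R\lesssim\gK .
\]
For an absolute constant $C$ and every $R\in[\log d,D]$, we also have $\Pr(\mathcal R>C\gK R/\log d)\le Ce^{-R}$. The space complexity is $\gO(dMD^2)$, which is $\gO(L^2d^2D^6)$ for the coarsest uniform grid satisfying~\eqref{eq:mesh}.
\end{theorem}

\begin{remark}
We note three consequences.
\begin{itemize}[leftmargin=1.5em]
\item The expected time is $\gO(L\log d)$ for all $\delta$ and $\eta$. The SDE sampler of~\cite{cryr} requires blocks of length $\gO(L^{-2})$, so its bound is $\widetilde\gO(L^2\log^2(d/\delta))$.
\item Halting VPS after $\gO(L\log(d/\delta))$ rounds gives a deterministic time bound, with TV error $\gO(\delta)$ and the same space.
\item Suppose that for $t\ge1$ the network predicts the clean sample by an $L$-Lipschitz map $\widehat x_t$. Then $v_t(x)=(e^{-t/2}\widehat x_t(x)-e^{-t}x)/(1-e^{-t})$, so one may take $\Lambda\lesssim L$. For fixed $L$ the expected time is then $\gO(\log d/\log\log d)$.
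\end{itemize}
\end{remark}

\subsubsection{Proof Sketch}

The proof is in Appendix~\ref{app:up} and has three parts.
\begin{enumerate}[leftmargin=2em]
\item Each trial accepts with probability exactly $1/4$ and returns the chain $Q$ run up to a stopping time. The output law therefore does not depend on the quality of the drafts (Lemma~\ref{lem:exact}).
\item The density $\rho$ of the true $\xi_n$ relative to $\gamma$ solves the linear equation $\nabla\rho=\rho\nabla\log\rho$. The weight~\eqref{eq:W} estimates the truncated Neumann series of this equation, with $B_n$ in place of $\nabla\log\rho$. A contraction estimate bounds the KL error by the score error plus an exponentially small term (Lemma~\ref{lem:step}).
\item The log-likelihood ratio between $Q$ and the draft has variance of order $\sum_n(\|F_n-\widetilde F_n\|^2+b_n^2)$. A stage is likely to finish the path once this is a small constant (Lemmas~\ref{lem:picard} and~\ref{lem:stage}). That requirement does not involve $\delta$.
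\end{enumerate}

\subsection{Lower Bounds}\label{sec:low}

\subsubsection{Construction}

We start from independent blocks of coordinates, each a Gaussian perturbed by a sinusoid with hidden signs. The learned score reveals block $j+1$ only at points that correlate with the signs of block $j$, so a round uncovers at most one block. Such chains are standard in parallel optimization~\cite{nemirovski}. Gating an approximate score across independent blocks is due to Kou and Wang~\cite{kou}, and smooth correlation gates appear in~\cite{dogariu}.

The difficulty is to fit $L\log d$ blocks under a uniform Lipschitz bound $L$. The blocks should become visible at times about $1/L$ apart over an interval of length $\log d$, although the data have unit variance in every direction. We achieve this by \emph{lifting}: each coordinate is replaced by many pairwise independent Gaussian coordinates whose higher-order correlations encode it. Lifting makes the data isotropic and lets us prescribe when, and how fast, each encoded coordinate emerges from the noise.

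\subsubsection{Assumptions}

\begin{assumption}[Oracle model]\label{as:model}
The sampler may be randomized, may query $s_t(x)$ at any $t>0$ and $x\in\R^d$, and may compute without limit between rounds. For a given $\eta\le1/100$, accuracy $\delta$, profile $\ell(\cdot)$ and grid of mesh at most one, its output is within TV distance $1/2$ of $p_\eta$ whenever Assumptions~\ref{as:acc}--\ref{as:lip} hold.
\end{assumption}

\subsubsection{Theoretical Guarantees}

\begin{theorem}[Optimality]\label{thm:low}
For every integer $A\ge1$ there are $c,C>0$ such that the following hold under Assumption~\ref{as:model} for all $d\ge C$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let $\ell\equiv L$ with $C\le L\le(\log d)^A$, and let $\delta\ge d^{-c}$. A sampler of width at most $\exp(d^c)$ needs at least $cL\log d$ expected rounds on some instance whose data are centered with covariance $I_d$.
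\item Let $\ell(t)=e^{-t}$, so that one may take $L=1$ and $\Lambda=3$, and let $\delta\ge(\log d)^{-A}$. A sampler of width at most $d^A$ needs at least $c\log d/\log\log d$ expected rounds on some instance.
\end{enumerate}
\end{theorem}

The learned score in (i) can also be made bounded (Remark~\ref{rem:bounded}), so the bound applies under all the assumptions of~\cite[Theorem 3.3]{cryr}.

\subsubsection{Proof Sketch}

The proof is in Appendix~\ref{app:low}. We first let each coordinate have its own signal-to-noise ratio $\lambda(t)$. If $|\dot\lambda/\lambda|\lesssim L$ and consecutive blocks differ by a constant factor in $\lambda$ as they emerge, then the gated score is accurate and $\gO(L)$-Lipschitz (Lemma~\ref{lem:chain}). A lift of order $k$ can multiply $|\dot\lambda/\lambda|$ by about $k$. It adds $\gO(1+|\dot\lambda/\lambda|)$ to the Lipschitz constant and raises the dimension to a fixed power (Lemma~\ref{lem:lift}). We use $A$ lifts of order about $L^{1/A}$ to reach speed $L$, and one lift of order $3$ to spread the blocks over an interval of length $\Theta(\log d)$.

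\section{Discussion and Conclusion}

We have shown that a Lipschitz diffusion model can be sampled in $\gO(L\log d)$ expected rounds at any accuracy its score permits, with memory poly-logarithmic in that accuracy. For fixed $L$ and $\delta\ge d^{-c}$ this has the same order as the bound of~\cite{zs}, and Theorem~\ref{thm:low} shows that no sampler can do better there. Sub-logarithmic time requires a further property, such as the integrable Lipschitz profile considered here.

Several questions remain. Our memory is quadratic in $d$, whereas the ODE samplers of~\cite{cryr,gupta} use $d^{3/2}$ when the true score is also Lipschitz. Our lower bounds cover poly-logarithmic $L$ and rely on a nonzero score error, so they do not settle the time complexity for exact scores. Finally, the results are theoretical, and the constants would need tuning before VPS could be used in practice.

\appendix

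\section{Mathematical Background}

\subsection{Notations}\label{app:not}

\begin{center}
\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$\gamma$, $G$ & The standard Gaussian law or density, and a vector with that law\\
$\clip_{[a,b]}$ & Projection onto $[a,b]$, applied to each coordinate\\
$\lesssim$, $\lesssim_A$ & Inequality up to an absolute constant, or a constant depending on $A$\\
$P$ & The law of the true backward chain $(y_n)_{n=0}^M=(x_{t_n})_{n=0}^M$\\
$Q$ & The law of the chain~\eqref{eq:chain} with $y_0\sim\gamma$ and moves drawn from $q_n$\\
$\ell_n$, $\Lambda_i$ & $\ell(t_n)$ and $\sum_{n:\,t_n\le T_i}h_n\ell_n$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Preliminaries}

We use the following standard results. The first three can be found in~\cite{blm} and the last in~\cite{cgs}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
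\item\label{f:lsi} For $f\in H^1(\gamma)$, $\E_\gamma[f^2\log(f^2/\E_\gamma f^2)]\le2\E_\gamma\|\nabla f\|^2$.
\item\label{f:conc} In $\R^d$, $\Pr(\|G\|>\sqrt d+r)\le e^{-r^2/2}$ for $r\ge0$. Integrating gives $\E(\|G\|-\sqrt d-r)_+^2\le2e^{-r^2/2}$.
\item\label{f:hoef} A sum of $n$ independent variables in $[-n^{-1/2},n^{-1/2}]$ exceeds its mean by $r\ge0$ with probability at most $e^{-r^2/2}$.
\item\label{f:clt} A sum of i.i.d.\ real variables bounded by $\alpha$ in absolute value is within $1$-Wasserstein distance $\gO(\alpha)$ of the Gaussian with the same mean and variance.
\end{enumerate}

\subsection{Helper Lemmas}

\begin{lemma}\label{lem:help}
Under~\eqref{eq:mesh} and Assumptions~\ref{as:acc}--\ref{as:lip}:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $g_n\le2h_n$, $a_n^2+g_n\le1$, and $\sum_nb_n^2\le10^{-5}/D$.
\item $\KL(p_T\|\gamma)\le\delta^2$, $\E\|x_t\|^2\le d$, and $\E\|\nabla\log p_t(x_t)+x_t\|^2\le d/(e^t-1)$.
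\item Under $P$, $\bar y_n=y_n+\sqrt{g_n}\,G_n$ with $G_n\sim\gamma$ independent of $y_n$, and $\E(2Lg_n\|G_n\|-b_n)_+^2\le b_n^2\delta^2$.
\item $\|F_n\|\le\sqrt{g_n}\,(e_n+2L\sqrt d+2\ell_n\|y_{n-1}\|)$ on every path.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $a_n^2=(1-g_n)(1-g_n^2)$. Since $T\le2D$, we have $\sum_ng_n^2\le8D\max_nh_n$, which gives the last bound.

(b) Write $x_t=e^{-t/2}x_0+\sqrt{1-e^{-t}}\,G$, which gives the moment bound. By convexity, $\KL(p_T\|\gamma)\le-\frac d2\log(1-e^{-T})\le de^{-T}$. The score equals $-\E[G\mid x_t]/\sqrt{1-e^{-t}}$, and $\E\langle x_t,\nabla\log p_t(x_t)\rangle=-d$. Expanding the square gives the bound $d/(1-e^{-t})-2d+d$.

(c) The identity is the forward transition from $t_n$ to $t_{n-1}$. The bound is~\ref{f:conc} with $r=5\sqrt{dD}-\sqrt d\ge4\sqrt D$, together with $e^{-D}\le\delta$.

(d) The true score has mean zero, so $\|\E v_{t_n}(x_{t_n})\|\le e_n+\sqrt d$. Hence $\|v_{t_n}(0)\|\le e_n+2L\sqrt d$. Now use the Lipschitz bound and $\|\bar y_n\|\le2\|y_{n-1}\|$.
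\end{proof}

\section{Details of SDE Implementation}\label{app:up}

We show that the algorithm simulates $Q$, that $Q$ is close to $P$, and that few stages are needed.

\subsection{Auxiliary Process}

\begin{lemma}[Properties of the weight]\label{lem:weight}
Let $\|B\|\le b$ everywhere, and let $\xi\sim\gamma$ be independent of $\omega$. Then $W\in[2/3,4/3]$, $\E W=1$, and $\E W^p\le e^{3p^2b^2}$ for $p\ge0$. One round of $D$ evaluations of $B$ suffices to draw $(\xi,\omega)$ from the law reweighted by $W$, together with its weight.
\end{lemma}
\begin{proof}
Given $\theta_1$, the map $(\xi,\zeta_1)\mapsto(\xi^1,\dot\xi^1)$ is orthogonal. Thus $\xi^1$ and $\dot\xi^1$ are independent standard Gaussians, independent of $\theta_1$ and of $(\theta_j,\zeta_j)_{j\ge2}$. Write
\[
W-1=c_1(1+c_2+c_2c_3+\cdots).
\]
The second factor lies in $[2/3,4/3]$ and does not depend on $\dot\xi^1$, while $c_1$ is odd in $\dot\xi^1$. So the measure-preserving involution $\iota:\dot\xi^1\mapsto-\dot\xi^1$ satisfies $W\circ\iota=2-W$. This gives the range and the mean. With a scalar standard Gaussian $G$,
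\[
\E W^p\le\E e^{p(W-1)}=\E\cosh(p(W-1))\le\E\cosh(\tfrac{2\pi}3pbG)\le e^{3p^2b^2}.
\]

To sample, we use the sign-flip rule for skew-symmetric densities~\cite{azzalini}. Draw $(\xi,\omega)$ without weight, keep it with probability $W/2$, and otherwise apply $\iota$. The result has density $W/2+(1-W\circ\iota/2)=W$. The points $\xi^1,\dots,\xi^D$ do not depend on $B$ and are unchanged by $\iota$, so one round suffices.
\end{proof}

We now define an auxiliary process. Run the chain $Q$, and at each step draw also an independent copy $X_n'\sim q_n(\cdot\mid X_{<n})$, which does not affect the path. Put $\sigma_0=0$. If $\sigma_i<M$, let $\sigma_{i+1}$ be the first $n>\sigma_i$ at which $X_n$ or $X_n'$ is heavy for the stage-$i$ draft kernel started at $\sigma_i$. Otherwise let $\sigma_{i+1}=M$.

\begin{lemma}[Exactness]\label{lem:exact}
Each trial accepts with probability $1/4$. The accepted moves and stage endpoints of Algorithm~\ref{alg} have the same joint law as $(X_n)$ and $(\sigma_i)$ in the auxiliary process.
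\end{lemma}
\begin{proof}
Fix a stage and an accepted prefix of length $\sigma$. Let $\pi_j$ be the $q_j$-probability of a heavy move, given the earlier moves. A trial accepts $(x_{\sigma+1},\dots,x_n)$ with density
\[
\prod_{\sigma<j<n}\Big[\widetilde q_j(x_j)\one\{x_j\text{ light}\}(1-\pi_j)\Big]\cdot\frac{w_{n-1}}4\,q_n(x_n)\Big[\one\{x_n\text{ heavy}\}+\pi_n\one\{x_n\text{ light}\}\Big].
\]
The two terms in the last bracket come from $X_n'$ and $X_n''$. The acceptance probabilities are valid because $w_{n-1}\le2$ after light moves.

Multiplication by $w_{n-1}$ turns each $\widetilde q_j$ into $q_j$. The display is therefore $1/4$ times the probability density of the auxiliary process stopped at the first step where $X_n$ or $X_n'$ is heavy. Induction over the stages completes the proof.
\end{proof}

\subsection{Errors within Step}

\begin{lemma}\label{lem:step}
Let $\rho$ be a smooth positive probability density relative to $\gamma$, let $\|B\|\le b\le1$, and put $\widehat\rho(\xi)=\E_\omega W(\xi,\omega)$. Then
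\[
\KL(\rho\gamma\,\|\,\widehat\rho\gamma)\lesssim\mathcal E+b^2\big(16^{-D}+e^{-1/(80b^2)}\big),\qquad\text{where }\ \mathcal E=\E_\gamma\big[\rho\,\|\nabla\log\rho-B\|^2\big].
\]
\end{lemma}
\begin{proof}
We may assume $\mathcal E<\infty$, so that $\nabla\rho\in L^1(\gamma)$. In this proof $\xi\sim\gamma$.

\emph{Step 1: a linear equation for the error.} Integrating $\nabla\rho$ along the rotation from $\zeta_1$ to $\xi$ and averaging over $\zeta_1$ gives
\[
\rho(\xi)-1=\E\big[\tfrac\pi2\langle\nabla\rho(\xi^1),\dot\xi^1\rangle\bigm|\xi\big].
\]
Define $\mathsf Tf(\xi)=\E[c_1f(\xi^1)\mid\xi]$ and $S=\frac\pi2\langle\nabla\log\rho(\xi^1),\dot\xi^1\rangle-c_1$. Then $\rho=1+\mathsf T\rho+\E[\rho(\xi^1)S\mid\xi]$, while $\widehat\rho=\sum_{k=0}^D\mathsf T^k1$. Hence $\Delta=\rho-\widehat\rho$ satisfies
\begin{equation}\label{eq:delta}
\Delta=\mathsf T\Delta+\mathsf T^{D+1}1+\E[\rho(\xi^1)S\mid\xi].
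\end{equation}
Given $\xi^1$, the variable that is clipped to form $c_1$ is a centered Gaussian with standard deviation at most $\pi b/2$. The Gaussian tail bound gives
\begin{equation}\label{eq:S}
\E[\rho(\xi^1)S^2]\lesssim\mathcal E+b^2e^{-1/(80b^2)}.
\end{equation}

\emph{Step 2: contraction.} Let $\Psi(x)=x^2$ for $|x|\le1$ and $\Psi(x)=2|x|-1$ otherwise. This function is even and convex. Put $\mathcal X=\E\Psi(\Delta(\xi))$, which is at most $4$. Where $\rho>4$ we have $\Psi(\Delta)\ge2\rho-11/3\ge\rho$, so
\begin{equation}\label{eq:tailmass}
\E_\gamma[\rho\,\one\{\rho>4\}]\le\mathcal X .
\end{equation}
By~\eqref{eq:delta} and $|c_j|\le1/4$,
\[
|\Delta(\xi)|\le\E\Big[\tfrac14|\Delta(\xi^1)|+\tfrac14\cdot4^{1-D}|c_1|+\tfrac12\cdot2\rho(\xi^1)|S|\Bigm|\xi\Big].
\]
We have $\Psi(2\rho S)\le16\rho S^2$ when $\rho\le4$, and $\Psi(2\rho S)\le4\rho|S|\le4\rho S^2+\rho$ in general. Since $\xi^1\sim\gamma$, Jensen's inequality and~\eqref{eq:tailmass} yield
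\[
\mathcal X\le\tfrac14\mathcal X+\gO(16^{-D}b^2)+8\,\E[\rho(\xi^1)S^2]+\tfrac12\mathcal X .
\]
By~\eqref{eq:S}, $\mathcal X$ obeys the bound claimed for the KL divergence.

\emph{Step 3: from $\mathcal X$ to KL.} The divergence is the $\gamma$-integral of $\rho\log(\rho/\widehat\rho)-\rho+\widehat\rho$, and $\widehat\rho\in[2/3,4/3]$. Where $\rho\le16$, the integrand is at most $\Delta^2/\widehat\rho\lesssim\Psi(\Delta)$. Where $\rho>16$, it is at most $\rho\log\rho\le4f^2\log(4f^2)$, with $f=(\sqrt\rho-2)_+$.

By~\eqref{eq:tailmass}, $\E_\gamma f^2\le\min\{1,\mathcal X\}$. Using $x\log x\ge-1$ and then~\ref{f:lsi},
\begin{align*}
\E_\gamma[f^2\log_+f^2]&\le\E_\gamma\Big[f^2\log\frac{f^2}{\E_\gamma f^2}\Big]+\E_\gamma f^2\\
&\le\tfrac12\E_\gamma\big[\rho\|\nabla\log\rho\|^2\one\{\rho>4\}\big]+\mathcal X\le\mathcal E+(b^2+1)\mathcal X .
\end{align*}
So the divergence is $\gO(\mathcal E+\mathcal X)$.
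\end{proof}

\begin{lemma}[Accuracy of the sequential chain]\label{lem:kl}
As laws of $(y_0,\dots,y_M)$, $\KL(P\|Q)\lesssim\delta^2$.
\end{lemma}
\begin{proof}
Under $P$, the density of $y_n$ given $y_{n-1}$ is proportional to $p_{t_n}(y)\exp(-\|y-\bar y_n\|^2/2g_n)$. Substitute $y=\bar y_n+g_ns_{t_n}(\bar y_n)+\sqrt{g_n}\,\xi$. The conditional density $\rho_n$ of $\xi_n$ relative to $\gamma$ then satisfies
\[
\nabla\log\rho_n(\xi_n)=\sqrt{g_n}\,[\nabla\log p_{t_n}(y_n)-s_{t_n}(\bar y_n)].
\]
Since $s_{t_n}$ is $2L$-Lipschitz, the vector projected in~\eqref{eq:B} has norm at most $2Lg_n\|G_n\|$ at $\xi=\xi_n$. Lemma~\ref{lem:help}(c) gives
\[
\E_P\|\nabla\log\rho_n(\xi_n)-B_n(\xi_n)\|^2\le2g_ne_n^2+2b_n^2\delta^2 .
\]
By Lemma~\ref{lem:help}(a), both exponential terms in Lemma~\ref{lem:step} are at most $e^{-2D}\le\delta^2$. The chain rule now gives
\[
\KL(P\|Q)\lesssim\KL(p_T\|\gamma)+\sum_n(g_ne_n^2+b_n^2\delta^2)\lesssim\delta^2.\qedhere
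\]
\end{proof}

\subsection{Errors within Stage}

The next bound holds on every path. We can therefore apply it under $Q$ and $P$, and not only under the law of the draft.

\begin{lemma}[Picard residual]\label{lem:picard}
Let $\varepsilon_i=L^{-2}e^{-4\Lambda_i-T_i}$. If $C_1$ is large enough, then in stage $i$, for every starting index $\sigma$ and every path,
\[
\sum_{n>\sigma}\|F_n-\widetilde F_n\|^2\le\sum_{t_n>T_i}\|F_n\|^2+\varepsilon_i^2\sum_{t_n\le T_i}\|F_n\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal A=\{n>\sigma:t_n\le T_i\}$, $\Phi(z)=(\one\{n\in\mathcal A\}F_n(z))_{n>\sigma}$ and $K=K_i$. Outside $\mathcal A$ we have $\widetilde F_n=0$, which accounts for the first sum. Given the path $z$, let $u$ be the unique seed with $z^{(K)}=z$. On $\mathcal A$, the vector $F-\widetilde F$ equals
\[
r:=z^{(K+1)}-z^{(K)}=u+\Phi(z)-z .
\]

If two sequences $z',z''$ differ only on $\mathcal A$, then~\eqref{eq:chain} and $|a_j|\le1$ give
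\begin{equation}\label{eq:volterra}
\|F_n(z')-F_n(z'')\|\le2\ell_n\sqrt{g_n}\sum_{j\in\mathcal A,\,j<n}\sqrt{g_j}\,\|z'_j-z''_j\|.
\end{equation}
Since $\sum_{\mathcal A}g_n\le4T_i$, the map $\Phi$ is $\Gamma$-Lipschitz in these coordinates, with $\Gamma=8LT_i$.

Put $\alpha_n^{(k)}=\sqrt{g_n}\|z_n^{(k+1)}-z_n^{(k)}\|$. By~\eqref{eq:volterra}, $\alpha_n^{(k)}\le4h_n\ell_n\sum_{j<n}\alpha_j^{(k-1)}$. Iterating produces a sum over strictly decreasing indices, so
\[
\sum_n\alpha_n^{(k)}\le\frac{(4\Lambda_i)^k}{k!}\sum_n\alpha_n^{(0)}\le\frac{(4\Lambda_i)^k}{k!}\sqrt{4T_i}\,\|\Phi(u)\|.
\]
Take $k=K-1$. One more use of~\eqref{eq:volterra} gives $\|r\|\le\Gamma\frac{(4\Lambda_i)^k}{k!}\|\Phi(u)\|$. Moreover,
\[
\|\Phi(u)\|\le\|\Phi(z)\|+\Gamma\|z-u\|\le2\Gamma(\|\Phi(z)\|+\|r\|).
\]
Thus $\|r\|\le\varepsilon_i\|\Phi(z)\|$ provided $(4\Lambda_i)^k/k!\le\varepsilon_i/(4\Gamma^2)$.

To check this condition, let $x=\log(dL)/\Lambda_*$. We have $\Lambda_i\le\min\{\Lambda,L(T_i+1)\}\le9\cdot2^i\Lambda_*$, and $\gK/\Lambda_*=1+x/\log(e+x)\gtrsim\sqrt{e+x}$. Since $k\ge C_12^{i-1}\gK$, for large $C_1$ we get
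\[
\frac{(4\Lambda_i)^k}{k!}\le\Big(\frac{4e\Lambda_i}k\Big)^k\le(e+x)^{-k/2}\le\exp\big(-C_12^{i-2}(\Lambda_*+\log(dL))\big).
\]
This suffices, because $\log(4\Gamma^2/\varepsilon_i)\lesssim2^i(\Lambda_*+\log(dL))$.
\end{proof}

\begin{lemma}[Probability of a further stage]\label{lem:stage}
The probabilities $f_i=\Pr(\sigma_i<M)$ satisfy
\[
f_{i+1}\le\tfrac14e^{-\min\{R_i,D\}}f_i+\gO(e^{-R_i}).
\]
\end{lemma}
\begin{proof}
We work in the auxiliary process. For $n>\sigma_i$, let $r_n=F_n-\widetilde F_n$ and $V_n=\|r_n\|^2+b_n^2$. Both are determined by the past. Set $V=10^{-4}/\min\{R_i,D\}$.

\emph{Step 1: a small total variance ends the path.} Condition on the process up to $\sigma_i<M$. Let $Z_n$ and $Z_n'$ be the values of $\log(q_n/\widetilde q_n)$ at $X_n$ and $X_n'$. Then
\[
Z_n=\langle r_n,\xi_n\rangle+\tfrac12\|r_n\|^2+\log W_n(\xi_n,\omega_n).
\]
For $\lambda\ge1$, Cauchy--Schwarz and Lemma~\ref{lem:weight} give
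\[
\E[e^{\lambda Z_n}\mid\text{past}]=e^{\lambda\|r_n\|^2/2}\,\E_{\xi\sim\gamma,\,\omega}\big[W_n^{\lambda+1}e^{\lambda\langle r_n,\xi\rangle}\big]\le e^{24\lambda^2V_n},
\]
and the same bound holds for $Z_n'$.

Apply the maximal inequality to the supermartingale $\exp\sum_{\sigma_i<j\le n}(\lambda Z_j-24\lambda^2V_j)$ with $\lambda=1/(144V)$. The probability that $\sum_nV_n\le V$ and some partial sum of the $Z_n$ exceeds $1/3$ is at most $e^{-1/(864V)}$.

Next condition on the whole path, and suppose $\sum_nV_n\le V$. Chernoff's bound gives
\[
\Pr(Z_n'>1/3)\le e^{-1/(864V_n)}\le(V_n/V)\,e^{-1/(864V)},
\]
since $e^{-1/(864x)}/x$ is increasing on $(0,1/864]$. These probabilities sum to at most $e^{-1/(864V)}$.

If all partial sums and all $Z_n'$ are at most $1/3$, then no move before step $M$ is heavy, because $e^{2/3}<2$. Therefore
\[
\Pr\Big(\sigma_{i+1}<M,\ \sum_{n>\sigma_i}V_n\le V\Big)\le2e^{-1/(864V)}f_i\le\tfrac14e^{-\min\{R_i,D\}}f_i .
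\]

\emph{Step 2: the total variance is usually small.} By Lemma~\ref{lem:picard}, $\sum_{n>\sigma_i}V_n\le3\sum_nb_n^2+U$, where
\[
U=2\sum_{t_n>T_i}(\|F_n\|-b_n)_+^2+\varepsilon_i^2\sum_{t_n\le T_i}\|F_n\|^2
\]
is a function of $(y_0,\dots,y_M)$. Since $3\sum_nb_n^2\le V/2$, it remains to prove $Q(U>V/2)\lesssim e^{-R_i}$. We will use $1/V\lesssim R_i$ and $d\le e^{R_i}$.

Suppose first that $T_i<T$. Then $\delta^2<de^{-T_i}\le e^{-7R_i}$. Under $P$ we have $\|F_n\|\le\sqrt{g_n}\|v_{t_n}(y_n)\|+Lg_n\|G_n\|$. By Lemma~\ref{lem:help}(b,c), the first sum in $U$ has $P$-expectation $\gO(\delta^2+de^{-T_i})$. By Lemma~\ref{lem:help}(b,d), the second term has $P$-expectation $\gO(\varepsilon_i^2L^2dT_i)$. Hence $\E_PU\lesssim e^{-7R_i}$. Markov's inequality, Pinsker's inequality and Lemma~\ref{lem:kl} give
\[
Q(U>V/2)\le P(U>V/2)+\TV(P,Q)\lesssim R_ie^{-7R_i}+\delta\lesssim e^{-R_i}.
\]

Suppose now that $T_i\ge T$, so the first sum is empty. Define $o_0=y_0$ and $o_n=a_no_{n-1}+\sqrt{g_n}\,\xi_n$. If the $\xi_n$ were independent standard Gaussians, $o_n$ would be a centered Gaussian with covariance at most $I_d$. The law of $(y_0,\xi,\omega)$ under $Q$ has density $\prod_nW_n$ relative to that case, with second moment at most $\exp(12\sum_nb_n^2)\le2$. So $\E_Q\|o_n\|^2\lesssim d$ by Cauchy--Schwarz. By Lemma~\ref{lem:help}(d),
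\[
\|y_n\|\le\|o_n\|+\sum_{j\le n}g_j\big(e_j+2L\sqrt d+2\ell_j\|y_{j-1}\|\big).
\]
Taking $L^2(Q)$ norms and applying the discrete Gr\"onwall inequality gives $(\E_Q\|y_n\|^2)^{1/2}\lesssim LT\sqrt d\,e^{4\Lambda_i}$. Using Lemma~\ref{lem:help}(d) again,
\[
\E_QU\lesssim\varepsilon_i^2L^4T^3d\,e^{8\Lambda_i}\le T_i^3d\,e^{-2T_i}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Overall Bound}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
The KL bound follows from Lemmas~\ref{lem:exact} and~\ref{lem:kl} and the data-processing inequality.

In each stage, the number of batches is geometric with failure probability $(3/4)^{10D}\le e^{-2D}$. A batch in stage $i$ takes $\gO(2^i\gK)$ rounds, so $\E\mathcal R\lesssim\gK\sum_i2^if_i$. This sum is finite, since every stage accepts at least one move. By Lemma~\ref{lem:stage} and $R_i\ge2^i$,
\[
\sum_i2^if_i\le1+\tfrac12\sum_i2^if_i+\gO\Big(\sum_i2^ie^{-2^i}\Big).
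\]
Hence $\sum_i2^if_i\lesssim1$ and $\E\mathcal R\lesssim\gK$.

For $R\in[\log d,D]$, take the least $i$ with $R_i\ge R$. Then $2^i\le2R/\log d$, and $f_{i+1}\lesssim e^{-R}$ by Lemma~\ref{lem:stage}. The probability that one of the stages $0,\dots,i$ needs a second batch is at most $(i+1)e^{-2D}\lesssim e^{-R}$. Outside these two events, $\mathcal R\lesssim2^i\gK$.

Finally, each of the $10D$ trials stores $\gO(MD)$ vectors in $\R^d$. The coarsest uniform grid has $M=\gO(L^2dD^4)$.
\end{proof}

\section{Details of Lower Bounds}\label{app:low}

This appendix is independent of Appendix~\ref{app:up} and reuses some letters. A dot denotes a derivative in $t$, and operations on vectors of clocks are coordinatewise.

\subsection{Instances with General Clocks}

A \emph{clock} is a smooth function $r:(0,\infty)\to(0,1)$ with \emph{speed} $w=-\dot r>0$. It is determined by its signal-to-noise ratio $\lambda=r/(1-r)$.

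Let $\mu$ be a probability measure on $\R^m$ with bounded positive density relative to $\gamma$, and give coordinate $i$ a clock $r_i$. We use the coordinates of the F\"ollmer process~\cite{follmer}:
\[
Z_t=r\xi+\sqrt{r(1-r)}\,G,\qquad\xi\sim\mu .
\]
If $\mu=\gamma$, then $Z_t\sim\mathcal N(0,\operatorname{diag}r)$ and $\xi\mid Z_t\sim\mathcal N(Z_t,\operatorname{diag}(1-r))$. So in general $Z_t$ has density
\[
H_t(z)=\E\,\frac{\dif\mu}{\dif\gamma}\big(z+\sqrt{1-r}\,G\big)
\]
relative to $\mathcal N(0,\operatorname{diag}r)$. Put $U_t=\nabla\log H_t$. Gaussian integration by parts and a rescaling give
\begin{equation}\label{eq:tweedie}
\E[\xi\mid Z_t=z]=z+(1-r)U_t(z),\qquad Z_t/(1-r)=\lambda\xi+\sqrt\lambda\,G .
\end{equation}

\begin{definition}
An \emph{instance} consists of $\mu$, the clocks, an oracle $\widehat U_t:\R^m\to\R^m$, and a test $\phi:\R^m\to[0,1]$.
\begin{itemize}[leftmargin=1.5em]
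\item Its \emph{error} is given by $e(t)^2=\E\sum_iw_i(\widehat U_{t,i}-U_{t,i})^2(Z_t)$.
\item Its \emph{slope} $\ell(t)$ is the Lipschitz constant of $z\mapsto\sqrt w\,\widehat U_t(\sqrt w\,z)$.
\item Its \emph{pass rate} is $\E\phi(Z_\eta)$.
\item It has \emph{size} $N$ if $m\le N$, every one-dimensional marginal of $\mu$ is at most $2\gamma$, and $\phi$ and all $\widehat U_t$ are $N$-Lipschitz.
\end{itemize}
\end{definition}

For the \emph{standard clock} $r=w=e^{-t}$ and $p_0=\mu$, we have $Z_t=e^{-t/2}x_t$ and $\nabla\log p_t(x)+x=e^{-t/2}U_t(e^{-t/2}x)$. The learned score defined by $v_t(x)=e^{-t/2}\widehat U_t(e^{-t/2}x)$ then has $L^2(p_t)$ error $e(t)$, and $v_t$ is $\ell(t)$-Lipschitz. Appending independent standard Gaussian coordinates, on which $v_t=0$, changes neither quantity.

\subsection{Gated Chain}

Let $n$ be large and $\Omega^2=8\log n$. Fix a threshold $\Theta\ge1$ and, for $j\le J$, amplitudes $\epsilon_j\in(0,1/2]$ and clocks $r_j$. For signs $b\in\{\pm1\}^{J\times n}$, define
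\[
\frac{\dif\mu_b}{\dif\gamma}(x)=\prod_{j\le J}\prod_{l\le n}\big(1+\epsilon_jb_{jl}\sin(\Omega x_{jl})\big),
\]
where block $j$ runs on the clock $r_j$. Then $H_t$ has the same form, with $\epsilon_j$ replaced by
\[
\alpha_j=\epsilon_je^{-\Omega^2(1-r_j)/2}.
\]
Call block $j$ \emph{loud} at time $t$ if $\sqrt n\,\alpha_j\ge\Theta$, and \emph{quiet} otherwise. Define
\[
S_j(z)=\frac1{\sqrt n}\sum_lb_{jl}\sin(\Omega z_{jl}),\qquad
\chi_j(t,z)=\one\{j\text{ loud}\}\,\clip_{[0,1]}\Big(\frac{10S_j(z)}{\sqrt n\,\alpha_j}-1\Big),
\]
and $\chi_0=1$. Writing $U_t^j$ for block $j$ of $U_t$, the oracle and the test are
\[
\widehat U_t^{j}=\chi_{j-1}U_t^{j},\qquad\phi=\chi_J(\eta,\cdot).
\]

\begin{lemma}\label{lem:chain}
For every $b$,
\begin{align}
e(t)^2&\le4\Omega^2n\sum_{j=1}^{J-1}w_{j+1}\alpha_{j+1}^2\big(\one\{j\text{ quiet}\}+e^{-\Theta^2/50}\big),\label{eq:cerr}\\
\ell(t)&\le4\Omega^2\max_jw_j\alpha_j+20\Omega^2\max_{j<J\text{ loud}}\sqrt{w_jw_{j+1}}\,\frac{\alpha_{j+1}}{\alpha_j}.\label{eq:cslope}
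\end{align}
If block $J$ is loud at time $\eta$, the pass rate is at least $1-e^{-\Theta^2/50}$. If $b$ is uniform, then the output $\widehat z$ and the number of rounds $\mathcal R$ of any algorithm of width $\mathsf W\ge1$ satisfy
\begin{equation}\label{eq:hard}
\E\big[\phi(\widehat z)\one\{\mathcal R<J\}\big]\le J^2\,\mathsf W\,e^{-\Theta^2/200}.
\end{equation}
\end{lemma}
\begin{proof}
The coordinates of $U_t^j$ are $\alpha_j\Omega b_{jl}\cos(\Omega z_{jl})/(1+\alpha_jb_{jl}\sin(\Omega z_{jl}))$. Hence $\|U_t^j\|\le2\Omega\sqrt n\,\alpha_j$, and $U_t^j$ is $4\Omega^2\alpha_j$-Lipschitz. Also $S_j$ is $\Omega$-Lipschitz. The Jacobian of $\widehat U_t$ is block bidiagonal, and bounding its two diagonals separately gives~\eqref{eq:cslope}.

A loud block has $n^{1/2-4(1-r_j)}\ge1$, so $r_j\ge7/8$. Therefore
\[
\E S_j(Z_t)=\sqrt n\,\alpha_j\,\frac{1-e^{-2\Omega^2r_j}}2\ge0.4\sqrt n\,\alpha_j .
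\]
The gate equals one when $S_j\ge0.2\sqrt n\,\alpha_j$, so $\Pr(\chi_j(t,Z_t)<1)\le e^{-\Theta^2/50}$ by~\ref{f:hoef}. This proves~\eqref{eq:cerr} and the bound on the pass rate.

For~\eqref{eq:hard}, note that a pair $(t,z)$ independent of $b_j=(b_{jl})_l$ has $\chi_j(t,z)>0$ with probability at most $e^{-\Theta^2/200}$, again by~\ref{f:hoef}. Consider a modified run of at most $J-1$ rounds, in which all blocks after the $i$-th are set to zero in the answers of round $i$. By induction, its queries in round $i$ depend only on $b_1,\dots,b_{i-1}$ and the algorithm's randomness. Its answers in round $i$ agree with the real oracle unless one of those queries has $\chi_j>0$ for some $j\ge i$.

So the real and modified runs differ during these rounds with probability at most $J(J-1)\mathsf We^{-\Theta^2/200}$. Any output of the modified run is independent of $b_J$, and thus has expected test value at most $e^{-\Theta^2/200}$.
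\end{proof}

\subsection{Lifting}

The next lemma simulates a Gaussian observation of a coordinate by many weakly informative observations. It is a quantitative use of local asymptotic normality~\cite[Chapter 7]{vdv} that also controls the oracle.

\begin{lemma}[Lifting]\label{lem:lift}
There is an absolute constant $C_2$ such that the following holds for $N\ge C_2$. Take an instance of size $N$ whose clocks satisfy
\[
\lambda_i(t)=\beta_i^2\sinh^k\varrho_i(t),\qquad-\dot\lambda_i\le\kappa\lambda_i,
\]
where $k\in[3,N]$ is an integer, $0<\beta_ie^{k/2}\le N$, and the $\varrho_i$ are clocks with speeds $\varpi_i\le N$. Then there is an instance of size $N^{C_2}$, marked by $\uparrow$, whose coordinates run on the clocks $\varrho_i$, and such that:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\mu^\uparrow$ is centered with identity covariance, and $\|U_t^\uparrow\|,\|\widehat U_t^\uparrow\|\le N^{C_2}$.
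\item $e^\uparrow(t)^2\le4e(t)^2+1/N$ and $\ell^\uparrow(t)\le\ell(t)+\kappa+1$, and the pass rate changes by at most $1/N$.
\item There are maps $\Pi_t$ such that $\phi^\uparrow=\phi\circ\Pi_\eta$ and $\widehat U_t^\uparrow(z)$ is a function of $t$, $z$ and $\widehat U_t(\Pi_tz)$. Neither this function nor $\Pi_t$ depends on $\mu$ or $\widehat U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n'=\lceil N^{C}\rceil$ for a large absolute constant $C$. We write $\pN$ for any quantity bounded by a power of $N$ whose exponent does not depend on $C$ or $t$. Thus any term $\pN n'^{-1/8}$ can be made smaller than $1/N^2$.

\emph{Step 1: the measure.} Let $\bar\mu$ be $\mu$ conditioned on the box $[-N,N]^m$. The complement of the box has $\mu$-mass at most $4Ne^{-N^2/2}$. For $x\in\R^k$ let $f(x)=\prod_{l\le k}\sin x_l$. To draw from $\mu^\uparrow$, draw $\xi\sim\bar\mu$, and then draw independent groups $x_{ig}\in\R^k$, for $i\le m$ and $g\le n'$, with densities
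\[
\big(1+\xi_i\beta_ie^{k/2}f/\sqrt{n'}\big)\gamma .
\]
Only the groups are output, and group $(i,g)$ runs on the clock $\varrho_i$. Since $k\ge3$ and $f$ is odd in each variable, any two coordinates are independent standard Gaussians. This gives the mean, the covariance and the marginals.

Fix $t$ and put $a_i=\beta_ie^{k\varrho_i/2}\le N$. Given $\xi$, the groups of $Z_t^\uparrow$ are independent, with densities $1+\xi_ia_if/\sqrt{n'}$ relative to $\mathcal N(0,\varrho_iI_k)$. Under $\mathcal N(0,\varrho)$, the means of $\sin^2$ and $\cos^2$ are $e^{-\varrho}\sinh\varrho$ and $e^{-\varrho}\cosh\varrho$. So under $\mathcal N(0,\varrho_iI_k)$ we have $\E f=\E f^3=0$ and
\begin{equation}\label{eq:ident}
a_i^2\E f^2=\lambda_i,\qquad\nu_i:=a_i^2\E\|\nabla f\|^2=\beta_i^2k\sinh^{k-1}\varrho_i\cosh\varrho_i,\qquad\varpi_i\nu_i=-\dot\lambda_i .
\end{equation}

\emph{Step 2: the oracle.} Let $Y_i(z)=a_in'^{-1/2}\sum_gf(z_{ig})$ and $\Pi_tz=(1-r)Y(z)$. The gradients $\nabla Y_i$ are supported on disjoint sets of coordinates. They satisfy $\|\nabla Y_i\|\le\pN$ and $\|\nabla^2Y_i\|_{\mathrm{op}}\le\pN n'^{-1/2}$, because the Hessian is block diagonal. Define
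\begin{align*}
\widehat m(y)&=\clip_{[-N,N]}\big[(1-r)y+(1-r)\widehat U_t((1-r)y)\big],\\
\psi(z)&=\clip_{[0,1]}\Big(2-n'^{1/4}\max_i\big(\|\nabla Y_i(z)\|^2-\nu_i\big)\Big),\\
\widehat U_t^\uparrow(z)&=\psi(z)\sum_i\widehat m_i(Y(z))\,\nabla Y_i(z),
\end{align*}
and $\phi^\uparrow=\phi\circ\Pi_\eta$. This gives (c). The map $\widehat m$ is bounded by $\pN$ and $\pN$-Lipschitz, and $\psi$ is $\pN n'^{-1/4}$-Lipschitz. The bounds on the size and on $\|\widehat U_t^\uparrow\|$ follow.

\emph{Step 3: the slope.} We bound the local Lipschitz constant by the product rule. Varying $\psi$ or the gradients $\nabla Y_i$ contributes $\pN n'^{-1/4}$. Varying $\widehat m(Y)$ contributes only where $\psi>0$. There, by disjointness of the supports, it contributes at most the Lipschitz constant of $y\mapsto\Delta\widehat m(\Delta y)$, where
\[
\Delta_i=\sqrt{\varpi_i}\,\|\nabla Y_i\|\le(-\dot\lambda_i)^{1/2}+\pN n'^{-1/8}.
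\]
This constant is nondecreasing in each $\Delta_i$, and clipping does not increase it. For $\Delta_i=(-\dot\lambda_i)^{1/2}$ it is at most $\kappa+\ell(t)$, since $-\dot\lambda_i(1-r_i)\le\kappa$ and $-\dot\lambda_i(1-r_i)^2=w_i$. As $\widehat m$ is $\pN$-Lipschitz, we conclude that $\ell^\uparrow(t)\le\ell(t)+\kappa+\pN n'^{-1/8}$.

\emph{Step 4: the true drift.} Differentiating
\[
H_t^\uparrow(z)=\int\prod_{i,g}\big(1+\xi_ia_if(z_{ig})/\sqrt{n'}\big)\,\bar\mu(\dif\xi)
\]
shows that group $(i,g)$ of $U_t^\uparrow(z)$ equals
\[
\E\Big[\frac{\xi_i}{1+\xi_ia_if(z_{ig})/\sqrt{n'}}\Bigm|Z_t^\uparrow=z\Big]\,\nabla_{z_{ig}}Y_i(z).
\]
In particular $\|U_t^\uparrow\|\le\pN$, which completes (a).

Let $\mathcal G$ be the event that for every $i$, the average $a_i^2n'^{-1}\sum_gf(z_{ig})^2$ is within $n'^{-1/4}$ of $\lambda_i$, and the average $\|\nabla Y_i\|^2$ is within $n'^{-1/4}$ of $\nu_i$. By~\eqref{eq:ident} and Chebyshev's inequality given $\xi$, this event fails with probability at most $\pN n'^{-1/2}$. On $\mathcal G$ we have $\psi=1$, and Taylor expansion gives, uniformly over $\xi$ in the box,
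\[
\Big|\sum_{i,g}\log\big(1+\xi_ia_if(z_{ig})/\sqrt{n'}\big)-\sum_i\big(\xi_iY_i-\tfrac12\lambda_i\xi_i^2\big)\Big|\le\pN n'^{-1/4}.
\]
The second sum is the log-likelihood of $\xi$ for the Gaussian observation $Y^*=\lambda\xi+\sqrt\lambda\,G$, evaluated at $Y$.

Let $\bar m(y)=\E_{\bar\mu}[\xi\mid Y^*=y]$. On $\mathcal G$, the two posteriors have density ratio within $\pN n'^{-1/4}$ of one, so $\|U_t^\uparrow-\sum_i\bar m_i(Y)\nabla Y_i\|\le\pN n'^{-1/4}$. By~\eqref{eq:ident},
\begin{equation}\label{eq:lifterr}
e^\uparrow(t)^2\le\E\sum_i(-\dot\lambda_i)(\widehat m_i-\bar m_i)^2\big(Y(Z_t^\uparrow)\big)+\pN n'^{-1/4}.
\end{equation}

\emph{Step 5: Gaussian approximation.} Given $\xi$, the $Y_i(Z_t^\uparrow)$ are independent. Each is a sum of i.i.d.\ terms bounded by $N/\sqrt{n'}$, with mean $\lambda_i\xi_i$ and variance $\lambda_i-\lambda_i^2\xi_i^2/n'$. By~\ref{f:clt}, $Y(Z_t^\uparrow)$ is within $1$-Wasserstein distance $\pN n'^{-1/2}$ of $Y^*$ with prior $\bar\mu$. With~\eqref{eq:tweedie} and the bound on the mass outside the box, this proves the claim about the pass rate.

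The Jacobian of $\bar m$ is the covariance of a measure on the box. So the function in~\eqref{eq:lifterr} is $\pN$-Lipschitz, and we may replace $Y(Z_t^\uparrow)$ by $Y^*$ at a cost of $\pN n'^{-1/2}$. Since $\bar\mu\le2\mu$, we may then draw $Y^*$ with prior $\mu$ at the cost of a factor $2$.

Let $m^*(y)=\E_\mu[\xi\mid Y^*=y]$. As $\bar m_i\in[-N,N]$, equation~\eqref{eq:tweedie} gives
\[
|\widehat m_i-\bar m_i|(y)\le(1-r_i)\,|\widehat U_{t,i}-U_{t,i}|((1-r)y)+|m_i^*-\bar m_i|(y).
\]
Finally, $(m^*-\bar m)(Y^*)=\E_\mu[(\xi-\bar m(Y^*))\one\{\xi\notin[-N,N]^m\}\mid Y^*]$, whose mean square is at most $\pN e^{-N^2/4}$ by Jensen and Cauchy--Schwarz. Using $-\dot\lambda_i(1-r_i)^2=w_i$, we obtain $e^\uparrow(t)^2\le4e(t)^2+1/N$.
\end{proof}

\subsection{Overall Bound}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
In both parts we build admissible instances indexed by $b$, with pass rate $1-o(1)$, for which the right side of~\eqref{eq:hard} is $o(1)$. A sampler with TV error at most $1/2$ has expected test value at least $1/2-o(1)$. By~\eqref{eq:hard}, it then uses at least $J$ rounds with probability $1/2-o(1)$ for uniform $b$. So for some $b$, it uses at least $J/3$ rounds in expectation.

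\paragraph{Part (i): the clocks.} For an integer $k$ with $3\le k\le\log n$, put
\[
J=\lceil k^A\log n\rceil,\qquad\Delta=3(2/k)^A,\qquad\kappa=4k^A,\qquad\Phi(\lambda)=\Big(\frac{\sinh(\lambda/(1+\lambda))}{\sinh(1/2)}\Big)^k .
\]
The function $\Phi$ is increasing and $\Phi(1)=1$. With $\varrho=\lambda/(1+\lambda)$,
\[
\frac{\dif\log\Phi}{\dif\log\lambda}=k(1-\varrho)\varrho\coth\varrho .
\]
Since $1\le\varrho\coth\varrho\le1+\varrho/3$ on $(0,1]$, this derivative is at most $k$, and it is at least $k/2$ when $\lambda\le1$. Define
\[
\lambda_j^{(0)}(t)=e^{3+(J-j)\Delta}\sinh^3(e^{-t}),\qquad\lambda_j^{(a)}=\Phi(\lambda_j^{(a-1)})\quad(1\le a\le A),\qquad\lambda_j=4(\log n)\,\lambda_j^{(A)}.
\]
All of these satisfy $0<-\dot\lambda/\lambda\le\kappa$, so the corresponding clocks have speed at most $\kappa$.

\paragraph{Part (i): the chain.} Use the ratios $\lambda_j$, the amplitudes $\epsilon_j=1/2$ and the threshold $\Theta=n^{1/4}/2$. Put $E_j=4\log n/(1+\lambda_j)$. Then $\alpha_j=e^{-E_j}/2$ and $\Omega^2w_j=2\dot E_j\le2\kappa E_j$. Block $j$ is loud exactly when $E_j\le\frac14\log n$.

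If $E_j\ge1$, then $\lambda_j^{(A)}\le1$, and hence $\lambda_j^{(a)}\le1$ for all $a$. It follows that $\log(\lambda_j/\lambda_{j+1})\ge(k/2)^A\Delta=3$. So $1+\lambda_{j+1}\le\max\{2,\lambda_j/8\}$, and we have shown
\begin{equation}\label{eq:gap}
E_j\ge1\quad\Longrightarrow\quad E_{j+1}\ge\min\{2\log n,\,8E_j\}.
\end{equation}
For a quiet block,~\eqref{eq:gap} gives $\alpha_{j+1}\le n^{-2}$. Since $J$ and $\kappa$ are poly-logarithmic in $n$, the bound~\eqref{eq:cerr} gives $e(t)^2\le1/n$ for large $n$. For a loud block,~\eqref{eq:gap} gives $E_j\le1+E_{j+1}/8$. Then~\eqref{eq:cslope} gives
\[
\ell(t)\lesssim\kappa\max_jE_je^{-E_j}+\kappa\max_{j<J\text{ loud}}\sqrt{E_jE_{j+1}}\,e^{E_j-E_{j+1}}\lesssim\kappa .
\]
Also $\lambda_J^{(0)}(\eta)\ge1$, so $E_J\le1$ and block $J$ is loud at time $\eta$. Since $\alpha_{j+1}\le\alpha_j$, the oracle and the test are $24\Omega^2$-Lipschitz. Thus the chain has size $N=n^{2^{A+2}}$.

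\paragraph{Part (i): the lifts.} Apply Lemma~\ref{lem:lift} $A$ times with exponent $k$, passing through the clocks with ratios $\lambda_j^{(A-1)},\dots,\lambda_j^{(0)}$. In these lifts $\beta^2\le4\cdot2^k\log n$. Then apply it once with exponent $3$ to reach the standard clock. In this lift $\beta_j^2\le e^{3+J\Delta}\le e^3n^{6\cdot2^A}$. The hypotheses of the lemma therefore hold each time.

The final instance has size $n^{C_A}$ for a constant $C_A$. It is centered with identity covariance, and it has slope $\lesssim_Ak^A$, squared error $\lesssim_A1/n$, and pass rate $1-o(1)$. Choose $n=\lfloor d^{1/(2C_A)}\rfloor$ and pad to dimension $d$.

Choose $k=\lfloor(L/C_A')^{1/A}\rfloor$, with $C_A'$ so large that the slope is at most $L/2$ and that $L\le(\log d)^A$ implies $k\le\log n$. For $L\ge3^AC_A'$ we have $k\ge3$ and $J\gtrsim_AL\log d$.

By Lemma~\ref{lem:lift}(a), we also have $e(t)^2\le4de^{-t}$. Hence every grid of mesh at most one has weighted squared error $\lesssim_A(\log d)/n$. This is at most $\delta^2$ when $\delta\ge d^{-c}$ and $c$ is small.

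By Lemma~\ref{lem:lift}(c), a sampler for the final instances yields an algorithm for the chain with the same number of rounds, width and test value. The right side of~\eqref{eq:hard} is $J^2\exp(d^c-\sqrt n/800)=o(1)$ for small $c$. This proves (i).

\paragraph{Part (ii).} Use the chain itself with standard clocks, padded to dimension $d$, and take
\[
n=\lfloor\sqrt d\rfloor,\qquad\Theta=\log n,\qquad\theta=(\log n)^{-A-3},\qquad\epsilon_j=\theta^j,\qquad J=\Big\lfloor\frac{\log n}{4\log(1/\theta)}\Big\rfloor .
\]
Since the sine is odd, $\E\|x_0\|^2=d$. We have $\alpha_{j+1}=\theta\alpha_j$, so~\eqref{eq:cslope} gives $\ell(t)\le24\Omega^2\theta e^{-t}\le e^{-t}$. By~\eqref{eq:cerr},
\[
e(t)^2\le4\Omega^2Je^{-t}\big(\theta^2\Theta^2+ne^{-\Theta^2/50}\big)\lesssim e^{-t}(\log n)^{-2A-2}.
\]
Thus Assumption~\ref{as:acc} holds for $\delta\ge(\log d)^{-A}$ and large $d$.

At time $\eta\le1/100$ we have $\sqrt n\,\alpha_J\ge n^{1/2-1/4-1/25}\ge\Theta$, so block $J$ is loud. The right side of~\eqref{eq:hard} is $J^2d^Ae^{-(\log n)^2/200}=o(1)$. Since $J\gtrsim_A\log d/\log\log d$, this proves (ii).
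\end{proof}

\begin{remark}\label{rem:bounded}
In part (i), one may replace the learned score by $v_t(x)-\operatorname{proj}_{2\sqrt d}(x)$, which is bounded by $3\sqrt d$ and reveals the same information. The slope increases by at most one. Since $f$ is odd in each variable, $\|x_t\|$ has the law of $\|G\|$. By~\ref{f:conc}, the score changes by at most $2e^{-d/2}$ in mean square at each time, which is negligible on any horizon $T\le d$.
\end{remark}

\end{document}
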